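# Small World MCMC with Many Temperatures: Mixing Time and Optimal Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STEEP sampler of Guan and Stephens runs a ladder of tempered chains, each drawing long-range proposals from the whole history of the next hotter chain. The ladder is meant to relieve the curse of dimensionality. We ask how much relief the best ladder gives, and find that it reduces the cost from $e^{\Theta(d)}$ to $e^{\Theta(d^{1/3})}$ and no further. Consider two separated modes whose weights are stable under tempering, and let $g_k$ be the flow between them $k$ levels above the target. When the chains equilibrate locally between long-range proposals, we show that the mixing time is governed by $\max_k e^k/g_k$. For the original sampler, the asymptotic variance is governed by $\sum_k\binom{2k}{k}/g_k$, with or without burn-in. For both criteria we find an asymptotically optimal ladder and the sharp constant in front of $d^{1/3}$. Geometric temperatures are not optimal: for normal modes they raise the best cost to the power $3^{1/3}$. When the sampler is cooled to temperature $t\to0$ in fixed dimension, weighing two tied optima takes $\exp\{(1+o(1))\sqrt{d\log(1/t)}\}$ iterations on the best ladder.

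## 1 Introduction

One way to move between the modes of a distribution is to store the output of a hotter chain and use it for proposals (Kou et al., 2006; Andrieu et al., 2011). Guan and Stephens (2012) combined this idea with the Small-World chains of Guan and Krone (2007) and called the result STEEP. With two temperatures, the spectral gap of the colder chain is exponentially small in the dimension $d$. They therefore inserted intermediate temperatures and chose them to maximize the smallest gap, which led to a geometric progression.

That criterion charges nothing for an extra chain, but there is a charge. A proposal made at time $n$ is a state produced at a uniformly chosen earlier time, so on average it lowers $\log n$ by one. After $k$ levels, the information reaching the cold chain dates from about time $ne^{-k}$. A short ladder suffers from small gaps, and a long ladder from old information. How fast is STEEP when the number and the positions of its temperatures are chosen as well as possible?

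We answer in two steps. First we estimate the mixing time and the asymptotic variance from both sides, for an arbitrary ladder. Then we optimize over ladders. To our knowledge, these are the first matching bounds on the dimension dependence of the optimally tuned sampler.

Our notation is as follows. Let $\Omega=A\cup B\subset\mathbb R^d$, where the two *modes* $A$ and $B$ are disjoint and have finite positive volume. Let $U$ be bounded and measurable on $\Omega$, and for $\beta\ge0$ put
$$\psi(\beta)=\log\int_\Omega e^{-\beta U}dx,\qquad \mu_\beta(dx)=e^{-\beta U(x)-\psi(\beta)}dx .$$
A *ladder* is a sequence of inverse temperatures $\beta_0>\dots>\beta_H\ge0$ with $H\ge1$. Chain $k$ targets $\pi_k=\mu_{\beta_k}$. Chain $0$ is the one of interest, and chain $H$ is the exploring chain. Write $p_k=\pi_k(B)$.

For $k<H$ let $w_k=d\pi_k/d\pi_{k+1}$ and $\alpha_k(x,y)=\min(1,w_k(y)/w_k(x))$. The long-range kernel with proposal distribution $\xi$ is
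$$K_{k,\xi}f(x)=f(x)+\int\alpha_k(x,y)\,(f(y)-f(x))\,\xi(dy).$$
Its ideal version $K_k=K_{k,\pi_{k+1}}$ is reversible with respect to $\pi_k$. The exploring chain has its own long-range kernel $K_H$. Each chain also has a local kernel $T_k$. Long-range moves are attempted with probability $s\in(0,1/2]$.

### 1.1 Separation and balance conditions

Let $\omega(\beta)=\log(\mu_\beta(B)/\mu_\beta(A))$. We work under three conditions.

- **A1** *Separation.* Each $T_k$ is $\pi_k$-reversible, has nonnegative spectrum (for instance, it is lazy), and never moves between $A$ and $B$.
- **A2** *Exploration.* $K_H$ is $\pi_H$-reversible, and $K_H(x,\cdot)\ge\epsilon_0\pi_H$ for all $x$ and some $\epsilon_0>0$.
- **A3** *Balance.* $|\omega(\beta_0)|+\int_{\beta_H}^{\beta_0}|\omega'(\beta)|\,d\beta\le b$.

The constants in our theorems do not depend on $\epsilon_0$ or on $\sup|U|$. Condition A3 describes the case favorable to tempering, in which no mode becomes a needle at any temperature. It implies $\mu_\beta(A),\mu_\beta(B)\ge e^{-b}/2$ on $[\beta_H,\beta_0]$.

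We call the modes *similar* if the law of $U$ under $\mu_\beta(\cdot\mid B)$ is a translate of its law under $\mu_\beta(\cdot\mid A)$. If this holds for one $\beta$, it holds for all $\beta$ with the same translation. Two affine copies of one log-concave density, with any weights, are similar.

### 1.2 Flow between modes

Let $P_k=(1-s)T_k+sK_k$ and
$$g_k=\int_A P_k(x,B)\,\pi_k(dx)=s\int_A K_k(x,B)\,\pi_k(dx).$$
The component chain studied by Guan and Stephens has spectral gap $g_k/(2p_k(1-p_k))$. Under A3, their criterion is thus $\min_k g_k$ up to a constant factor. The criterion that emerges here is
$$R_\kappa=\max_{0\le k\le H}\{\kappa k+\log(1/g_k)\},$$
with $\kappa=1$ for the mixing time and $\kappa=\log4$ for the variance.

### 1.3 Tempering with empirical distributions

Atchadé (2010) and Fort et al. (2014) studied the extra variance caused by one empirical proposal. Del Moral and Doucet (2010) proved $L^p$ bounds for multi-level schemes through a time-averaged semigroup. The effect of repeated time averaging also appears in the bound $n^{-1}(\log n)^{H-1}$ of Atchadé and Wang (2015) for an importance-resampling variant with fixed $H$.

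The closest earlier result is the multi-level central limit theorem of Bercu et al. (2012), and the coefficients $\binom{2k}{k}$ are theirs. Their variance is expressed through products of linearized operators. We use their theorem and estimate those products uniformly in the ladder.

Pillai and Smith (2013) gave finite-sample bounds for the Equi-Energy sampler after a burn-in. Schmidler and Woodard (2010) proved slow mixing through conductance and hitting times. Barta (2014) showed that a version with staggered burn-in quickly forgets its starting point, yet can be exponentially slow on a needle. Our lower bounds have a different cause, and they apply even when every ideal kernel $P_k$ mixes rapidly.

Section 2 states the algorithms and results. Sections 3 and 4 treat the mixing time and the variance, and Section 5 optimizes the ladder. Sections 6 and 7 contain examples and a discussion.

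## 2 Algorithms and Main Results

Let $X^k_n$ be the $n$th stored state of chain $k$, and let $\xi^k_n=n^{-1}\sum_{i=0}^{n-1}\delta_{X^k_i}$. We index the history from $0$, as Bercu et al. (2012) do. At iteration $n$, a *long-range move* of chain $k$ means a step of $K_{k,\xi_n^{k+1}}$ if $k<H$, and a step of $K_H$ if $k=H$.

**Algorithm 2.1 (STEEP).** At iteration $n\ge1$, each chain $k$ starts from $X^k_{n-1}$.

1. With probability $s$ make a long-range move. Otherwise make a step of $T_k$.
2. Store the result as $X^k_n$.

For the finite-time result we let the local moves finish their work between long-range moves.

**Algorithm 2.2 (Equilibrated STEEP).** Each chain is assigned a starting mode, and $X_0^k$ is drawn from $\pi_k$ conditioned on that mode. At iteration $n\ge1$, each chain $k$ does the following.

1. Redraw the state from $\pi_k$ conditioned on the current mode.
2. With probability $s$ make a long-range move.
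3. Redraw as in step 1, and store the result as $X^k_n$.

Fix $\epsilon\in(0,1/2)$. The *mixing time* $N$ is the first $n$ at which the law of $X^0_n$ is within total variation distance $\epsilon$ of $\pi_0$ for every assignment of starting modes.

**Theorem 2.1.** *For Algorithm 2.2 there is a constant $C$, depending only on $b$ and $\epsilon$, such that every ladder satisfies*
$$R_1-sH-C\sqrt H\ \le\ \log N\ \le\ R_1+C\sqrt{H\log(H+1)} .$$
*If the modes are similar, the term $sH$ can be dropped. Whenever $\log n$ exceeds the right side, both the total variation distance and $\mathbb E|\xi_n^0(B)-p_0|$ are at most $\epsilon$.*

Since $H\le R_1$, we get $\log N\sim R_1$ as $R_1\to\infty$, provided that the modes are similar or $s\to0$.

**Remark 1 (Local equilibration).** Suppose $r$ steps of $T_k$ come within total variation distance $\eta$ of a redraw, from any state. If these steps replace the redraws, the two processes can be coupled up to time $n$, except with probability $2(n+1)(H+1)\eta$. The bounds on $N$ therefore persist when $r$ is a large constant times $R_1$ times the worst-case mixing time within a mode.

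The second theorem concerns the original algorithm and does not use A3.

**Theorem 2.2.** *For Algorithm 2.1, $\sqrt n\,(\xi^0_n(B)-p_0)$ converges in law to a centered normal distribution. Let $\sigma^2$ be its variance, and put*
$$\Sigma=p_0^2(1-p_0)^2\sum_{k=0}^H\binom{2k}{k}\frac1{g_k}.$$
*Then $\sigma^2\ge\Sigma/2$. If each $T_k$ has spectral gap at least $\gamma$ within each mode and $s\le\gamma/64$, then also $\sigma^2\le18\,\Sigma$. The limit is unchanged if the chains start at fixed staggered times and each discards a fixed number of initial states.*

The lower bound holds for all local kernels satisfying A1. In particular it covers any number of separated modes, grouped into two sets.

### 2.1 Optimal Temperatures

Let $d\to\infty$, with $\beta_0=1$ and $\beta_H=\beta_*\in[0,1)$ fixed. Assume that A3 holds with one $b$ for all $d$, and that
$$\psi''/d\to\chi\ \text{ uniformly on }[\beta_*,1],\qquad \log(1/g_H)=o(d^{1/3}),\tag{1}$$
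where $\chi$ is continuous and positive. The first condition says that the variance of the energy grows linearly in $d$. The second says that the exploring chain is not the bottleneck, and it does not depend on the intermediate temperatures. Define the thermodynamic lengths
$$\ell_k=\int_{\beta_{k+1}}^{\beta_k}\sqrt{\psi''}\,d\beta,\qquad \Lambda=\sum_{k<H}\ell_k\sim\sqrt d\int_{\beta_*}^1\sqrt\chi\,d\beta .$$
Minima below are over the number and the positions of the intermediate temperatures.

**Theorem 2.3.** *Assume (1).*

*(a) If the modes are similar or $s\to0$, then*
$$\min\log N\sim\left(\tfrac34\Lambda\right)^{2/3}.$$

*(b) If the local gaps are at least $\gamma\ge64s$ at all temperatures, then*
$$\min\log\sigma^2\sim\left(\tfrac34\Lambda\log4\right)^{2/3}.$$
*The lower bound holds for all $s\le1/2$ and all kernels satisfying A1 and A2.*

*(c) Take $\kappa=1$ in (a) and $\kappa=\log4$ in (b). The minimum is attained asymptotically by*
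$$H=\left\lceil\left(\frac{9\Lambda^2}{16\kappa}\right)^{1/3}\right\rceil,\qquad \int_{\beta_*}^{\beta_k}\sqrt{\psi''}\,d\beta=\Lambda\left(1-\frac kH\right)^{3/2}.\tag{2}$$
*Restricting to ladders with $\ell_0=\dots=\ell_{H-1}$ multiplies the right sides of (a) and (b) by $3^{1/3}$. When $\beta^2\chi(\beta)$ is constant, so does restricting to geometric ladders.*

*(d) If the stationary acceptance rates of $K_0,\dots,K_{H-1}$ are bounded below by a positive constant, then $\log N$ and $\log\sigma^2$ are at least $c\sqrt d$ for some $c>0$ and all large $d$.*

The ladder (2) makes the gaps very unequal: on the logarithmic scale, $g_k$ is about $e^{-\kappa(H-k)}$. Hot chains must switch modes often, because only the beginning of their history reaches the target in time. Cold chains can afford to switch rarely. Part (d) applies to the rule, suggested by Guan and Stephens, of keeping the acceptance rates above $0.2$.

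### 2.2 Finding Tied Global Optima

Guan and Stephens also extend the ladder towards temperature zero in order to find all global optima. The next result gives the price when two optima are tied.

Fix $d$ and disjoint convex bodies $A$ and $B$. On each, let $U$ be convex and $C^3$, with a nondegenerate interior minimum of value $0$. Let $\beta_H=1$, $\beta_0=1/t$ and $L=\log(1/t)$.

**Theorem 2.4.** *Let $t\to0$ with $\log(1/g_H)=o(\sqrt L)$, and suppose that the modes are similar or $s\to0$. Then*
$$\min\log N\sim\sqrt{dL}.$$
*This is attained by $H=\lceil\sqrt{dL}\rceil$ and $\log\beta_k=L(1-k/H)^2$. The best geometric ladder has $\log N\sim\sqrt{2dL}$. A geometric ladder with fixed ratio $\tau$ has $N=t^{-1/\log\tau+o(1)}$.*

### 2.3 Connection with parallel tempering

For parallel tempering, the usual tuning rules equalize acceptance rates, which gives a geometric ladder for normal modes (Predescu et al., 2004; Atchadé et al., 2011). They are commonly derived under local equilibration assumptions like the one in Algorithm 2.2 (see also Syed et al., 2022). With stable mode weights, extra levels cost that algorithm only a polynomial factor (Woodard et al., 2009). Zhou (2025) and Rudzis (2026) give recent polynomial bounds for simulated and parallel tempering. Theorem 2.3 shows that neither the polynomial cost nor the tuning rules carry over when swaps are replaced by uniform draws from the past.

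## 3 Mixing Time

This section proves Theorem 2.1. Lemma 3.1 controls how long a chain remembers its mode. Lemmas 3.2 and 3.3 then pass a lower and an upper estimate down one level.

Let $I^k_n=1_B(X_n^k)$. Because of the redraws, the total variation distance between the law of $X_n^k$ and $\pi_k$ is $|\mathbb P(I^k_n=1)-p_k|$.

Fix $k<H$ and write $p=p_k$, $p'=p_{k+1}$ and $\nu_n=\xi_n^{k+1}(B)$. Let $\mathcal F$ be generated by the whole path of chain $k+1$, and $\mathcal I$ by its labels $(I_i^{k+1})_{i\ge0}$. Let $G_i$ be the mean of $\alpha_k(x,X_i^{k+1})$ when $x$ is drawn from $\pi_k$ conditioned on the mode that does not contain $X_i^{k+1}$.

A stored state affects the future of its own chain only through its mode. Hence, given $\mathcal I$, the variables $G_i\in[0,1]$ are independent. By the definition of $g_k$ and reversibility, their means are
$$a^+=\frac{g_k}{s(1-p)p'}\ \text{ if } I_i^{k+1}=1,\qquad a^-=\frac{g_k}{sp(1-p')}\ \text{ if } I_i^{k+1}=0 .$$
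Put
$$a=\min(a^+,a^-),\qquad \lambda=sa\ge g_k,\qquad \rho_k=\frac{\max(a^+,a^-)}{a}=e^{|\omega(\beta_k)-\omega(\beta_{k+1})|}.$$
Condition A3 gives $\prod_k\rho_k\le e^b$.

Given $\mathcal F$, the label $I^k_n$ is a two-state Markov chain. At iteration $n$ it enters and leaves $B$ with probabilities
$$c_n^+=\frac sn\sum_{i<n}I_i^{k+1}G_i,\qquad c_n^-=\frac sn\sum_{i<n}(1-I_i^{k+1})G_i .$$
Let $h_n=c_n^++c_n^-=\frac sn\sum_{i<n}G_i$ and $W_{j,n}=\prod_{l=j+1}^n(1-h_l)$. Then $u_n=\mathbb P(I_n^k=1\mid\mathcal F)$ satisfies
$$u_n=(1-h_n)u_{n-1}+c_n^+=u_0W_{0,n}+\sum_{j=1}^nc_j^+W_{j,n}.\tag{3}$$

For $0<\theta\le1$ define $\phi_\theta(n)=\prod_{l=1}^n(1+\theta/l)$, with $\phi_\theta(0)=1$. For $n\ge1$,
$$\frac1n\sum_{i<n}\phi_\theta(i)=\frac{\phi_\theta(n)}{1+\theta},\qquad n^\theta\le\phi_\theta(n)\le(en)^\theta.\tag{4}$$
The identity follows from $(n+1)\phi_\theta(n+1)-n\phi_\theta(n)=(1+\theta)\phi_\theta(n)$. The inequalities follow from $(1+1/l)^\theta\le1+\theta/l\le e^{\theta/l}$.

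**Lemma 3.1.** *There are deterministic numbers $0\le Z_{0,n}\le\dots\le Z_{n,n}=1$ with $\mathbb E(W_{j,n}\mid\mathcal I)\le Z_{j,n}$ such that, for $2s\le\theta\le1$,*
$$\lambda\sum_{j=1}^n\phi_\theta(j)Z_{j,n}\le\phi_\theta(n).\tag{5}$$
*Moreover $\sum_{j=0}^nZ_{j,n}\le3/\lambda$.*

*Proof.* As a function of one $G_i$, $W_{j,n}$ is a product of nonnegative nonincreasing affine functions, so it is convex and nonincreasing. Its expectation can therefore only increase if the $G_i$ are replaced, one at a time, by independent Bernoulli$(a)$ variables. Make this replacement and put $Z_{j,n}=\mathbb EW_{j,n}$.

Let $W^0$ and $W^1$ denote $W_{j,n}$ with $G_0$ set to $0$ and to $1$. Since $W_{j,n}$ is symmetric in $G_0,\dots,G_{j-1}$,
$$Z_{j,n}-Z_{j-1,n}=\mathbb E(h_jW_{j,n})=\lambda\,\mathbb EW^1 .$$
When $G_0=0$ we have $1-h_l\ge1-s+s/l$. Changing $G_0$ to $1$ lowers this factor by $s/l$, and so multiplies it by at least
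$$\frac{1-s}{1-s+s/l}\ge\frac1{1+\theta/l}.$$
Thus $W^1\ge W^0\phi_\theta(j)/\phi_\theta(n)$. Also $\mathbb EW^0\ge Z_{j,n}$. It follows that
$$\lambda\phi_\theta(j)Z_{j,n}\le\phi_\theta(n)(Z_{j,n}-Z_{j-1,n}),$$
and summing over $j$ gives (5).

Now take $\theta=1$, so that $\phi_1(j)=j+1$. Chebyshev's sum inequality and (5) give $\frac{n+3}2\sum_{j=1}^nZ_{j,n}\le(n+1)/\lambda$. Adding $Z_{0,n}\le1\le1/\lambda$ proves the last claim. ∎

**Lemma 3.2.** *Let $0<\theta\le1$, and assume that $\theta\ge2s$ or that the modes are similar. Suppose chain $k$ starts in $A$ and $\mathbb P(I_n^{k+1}=1)\le M\phi_\theta(n)$ for all $n\ge0$. Then, for all $n\ge0$,*
$$\mathbb P(I_n^k=1)\le\frac{\rho_k^2M}{1+\theta}\,\phi_\theta(n).$$

*Proof.* By (4), $\mathbb E\nu_j\le M\phi_\theta(j)/(1+\theta)$.

Suppose first that $\theta\ge2s$. Given $\mathcal I$, $c_j^+$ is nondecreasing and $W_{j,n}$ is nonincreasing in the independent variables $G_i$. Two such functions have nonpositive covariance (Harris, 1960), so
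$$\mathbb E(c_j^+W_{j,n}\mid\mathcal I)\le sa^+\nu_jZ_{j,n}\le\rho_k\lambda\nu_jZ_{j,n}.$$
The claim follows from (3) and (5).

Suppose instead that the modes are similar, with the energy on $B$ translated by $\Delta$. Then $\omega'=-\Delta$, so $\rho_k=e^{|\Delta|(\beta_k-\beta_{k+1})}$. Define $\tilde G_i$ like $G_i$, but with $U-\Delta1_B$ in place of $U$ in the acceptance probability. The $\tilde G_i$ are i.i.d. and independent of $\mathcal I$, and $\tilde G_i/\rho_k\le G_i\le\rho_k\tilde G_i$.

Put $\tilde h_l=\frac s{\rho_kl}\sum_{i<l}\tilde G_i\le h_l$, and define $\tilde W_{j,n}$ from the $\tilde h_l$. Symmetry in $\tilde G_0,\dots,\tilde G_{j-1}$ gives
$$\mathbb E(c_j^+W_{j,n}\mid\mathcal I)\le\rho_k^2\,\nu_j\,\mathbb E(\tilde h_j\tilde W_{j,n}).$$
Since $\sum_{j=1}^n\tilde h_j\tilde W_{j,n}=1-\tilde W_{0,n}\le1$, (3) yields $\mathbb Eu_n\le\rho_k^2\max_{1\le j\le n}\mathbb E\nu_j$. ∎

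**Lemma 3.3.** *Let $0<\theta\le1/2$, and suppose that $\mathbb E|\nu_n-p'|\le Mn^{-\theta}$ for all $n\ge1$. Then, for either starting mode, both $|\mathbb P(I^k_n=1)-p|$ and $\mathbb E|\xi_n^k(B)-p|$ are at most*
$$\frac{\rho_k(M+6g_k^{-\theta})}{1-\theta}\,n^{-\theta}.$$
*The same conclusion holds for $k=H$, with $M=0$ and $\rho_H=1$.*

*Proof.* The conditional means of $c_n^\pm$ given $\mathcal I$ are $\bar c_n^+=sa^+\nu_n$ and $\bar c_n^-=sa^-(1-\nu_n)$. Their sum $\bar h_n$ lies in $[\lambda,s]$. By (3),
$$u_n-p=(1-\bar h_n)(u_{n-1}-p)+\big[(1-p)\bar c_n^+-p\bar c_n^-\big]+\zeta_n,$$
where $|\zeta_n|\le|c_n^+-\bar c_n^+|+|c_n^--\bar c_n^-|$.

The bracket is an affine function of $\nu_n$. It vanishes at $p'$, and its slope lies in $[0,\rho_k\lambda]$. Since $\operatorname{Var}(G_i\mid\mathcal I)\le\rho_ka$, we also have $\mathbb E|\zeta_n|\le2s\sqrt{\rho_ka/n}\le2\rho_k\lambda(\lambda n)^{-1/2}$. Hence $m(n)=\mathbb E|u_n-p|$ satisfies
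$$m(n)\le(1-\lambda)m(n-1)+\lambda\rho_k\big[Mn^{-\theta}+2(\lambda n)^{-1/2}\big].\tag{6}$$

Let $M'=\rho_k(M+3\lambda^{-\theta})$ and $y(n)=\min(1,M'n^{-\theta})$, with $y(0)=1$. We show $m(n)\le y(n)$ by induction. Only the case $y(n)<1$ needs an argument. In that case $\lambda n>1$ and $n\ge2$, and
$$y(n-1)\le y(n)+\frac{\theta}{n-1}\le y(n)+\frac1n .$$
Both $(\lambda n)^{-1}$ and $(\lambda n)^{-1/2}$ are at most $(\lambda n)^{-\theta}$. So (6) gives $m(n)\le(1-\lambda)y(n)+\lambda M'n^{-\theta}=y(n)$. This proves the first bound.

For $j\le l$ we have $\operatorname{Cov}(I_j^k,I_l^k\mid\mathcal F)=u_j(1-u_j)W_{j,l}$. Lemma 3.1 therefore gives $\mathbb E\operatorname{Var}(\xi_n^k(B)\mid\mathcal F)\le3/(2\lambda n)$, and
$$\mathbb E|\xi_n^k(B)-p|\le\frac1n\sum_{l<n}y(l)+\sqrt{\frac3{2\lambda n}}\le\frac{M'n^{-\theta}}{1-\theta}+\frac1n+\sqrt{\frac3{2\lambda n}} .$$
If $\lambda n\ge1$, the last two terms total at most $3(\lambda n)^{-\theta}$, which proves the second bound. If $\lambda n<1$, that bound exceeds one.

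The label of chain $H$ is a homogeneous two-state chain. Its switching probabilities sum to $\lambda=g_H/(p_H(1-p_H))\in[g_H,1]$. With this $\lambda$, (6) holds with $M=0$ and $\rho_H=1$, and $\sum_{j\le l}W_{j,l}\le1/\lambda$. The same argument applies. ∎

*Proof of Theorem 2.1.* For the lower bound, name the modes so that $p_0\ge1/2$, and start all chains in $A$. Fix $k\le H$. At any one iteration, chain $k$ enters $B$ with probability at most $4e^{2b}g_k$. Therefore
$$\mathbb P(I_n^k=1)\le\min(1,4e^{2b}ng_k)\le4e^{2b}g_k^\theta\phi_\theta(n).$$
Applying Lemma 3.2 $k$ times and using (4), we obtain for $n\ge1$
$$\mathbb P(I_n^0=1)\le4e^{4b}(eng_k)^\theta(1+\theta)^{-k}.$$
We have $N\ge1$, and at $n=N$ the left side is at least $1/2-\epsilon$. Use $\log(1+\theta)\ge\theta-\theta^2/2$ and maximize over $k$ to get
$$\log N\ge R_1-\theta H/2-C/\theta .$$
Take $\theta=\max(2s,H^{-1/2})$ in general, and $\theta=H^{-1/2}$ for similar modes.

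For the upper bound, apply Lemma 3.3 to $k=H,\dots,0$ in turn. Both errors at level $0$ are at most
$$6e^bn^{-\theta}\sum_{k=0}^H(1-\theta)^{-k-1}g_k^{-\theta}\le12e^b(H+1)\exp\{\theta(R_1+\theta H-\log n)\},$$
because $-\log(1-\theta)\le\theta+\theta^2$ for $\theta\le1/2$. Take $\theta=\frac12\sqrt{\log(H+1)/H}$. ∎

## 4 Asymptotic Variance

We first obtain a formula for $\sigma^2$ from the theorem of Bercu et al. (2012). We then estimate its terms using a quantity that is conserved along the ladder.

### 4.1 The central limit theorem

Write $P_{k,\xi}=(1-s)T_k+sK_{k,\xi}$ for $k<H$. Theorem 2.1 of Bercu et al. (2012) applies when $P_H$ is uniformly ergodic and the following conditions hold at each level $k<H$. In them, $f$ is bounded, norms are supremum norms, and the constants may depend on $k$ but not on the probability measures $\xi,\eta$.

1. The Dobrushin coefficient of $P_{k,\xi}$ is bounded away from $1$. Call its invariant law $\Phi(\xi)$.
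2. $\|(P_{k,\xi}-P_{k,\eta})f\|\le\int|(\xi-\eta)(h)|\,\Gamma_f(dh)$, for a measure $\Gamma_f$ on bounded functions with $\int\|h\|\,d\Gamma_f\le C\|f\|$.
3. $\Phi(\xi)f-\Phi(\eta)f=(\xi-\eta)(D_{k,\eta}f)+\Xi$, where $D_{k,\eta}$ is a bounded integral operator and $|\Xi|\le\int|(\xi-\eta)(h)\,(\xi-\eta)(h')|\,\Gamma'_{f,\eta}(dh,dh')$, with $\int\|h\|\|h'\|\,d\Gamma'_{f,\eta}\le C\|f\|$.

Its conclusion is that, for bounded $f_0$, the sequence $\sqrt n\,(\xi_n^0-\pi_0)f_0$ is asymptotically centered normal with variance
$$\sum_{k=0}^H\binom{2k}k\operatorname{var}(P_k,f_k),\qquad f_{k+1}=D_{k,\pi_{k+1}}f_k .\tag{7}$$
Here $\operatorname{var}(P,f)$ is the asymptotic variance of $f$ along the homogeneous chain $P$.

**Lemma 4.1.** *Algorithm 2.1 satisfies these conditions. If $\pi_kf_k=0$ and $(I-P_k)\varphi_k=f_k$, then*
$$f_{k+1}=s\,w_k\,(I-K_k)\varphi_k.\tag{8}$$

*Proof.* Condition A2 handles $P_H$. Fix $k<H$ and drop it from the notation. The function $w$ is bounded above and away from zero, and $P_\xi(x,\cdot)\ge s(\inf w/\sup w)\,\xi$. This gives condition 1.

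Let $E_z=\{w>z\}$. Then $\alpha(x,y)=w(x)^{-1}\int_0^{\sup w}1_{E_z}(x)1_{E_z}(y)\,dz$, so
$$(P_\xi-P_\eta)f=s\int_0^{\sup w}\Big[(\xi-\eta)(f1_{E_z})\frac{1_{E_z}}w-(\xi-\eta)(1_{E_z})\frac{f1_{E_z}}w\Big]dz.\tag{9}$$
This gives condition 2.

Let $\hat f=\sum_{j\ge0}(P_\eta^jf-\Phi(\eta)f)$. By condition 1, $\|\hat f\|\le C\|f\|$. Invariance of $\Phi(\xi)$ gives
$$\Phi(\xi)f-\Phi(\eta)f=\Phi(\xi)(P_\xi-P_\eta)\hat f.\tag{10}$$
Replacing $\Phi(\xi)$ on the right by $\Phi(\eta)$ produces $(\xi-\eta)(D_\eta f)$, where
$$D_\eta f(y)=s\int\alpha(x,y)(\hat f(y)-\hat f(x))\,\Phi(\eta)(dx).$$
The remainder is $\Xi=(\Phi(\xi)-\Phi(\eta))(P_\xi-P_\eta)\hat f$. By (9), it is an integral over $z$ of terms $(\xi-\eta)(h)\cdot(\Phi(\xi)-\Phi(\eta))(h')$. The functions $h,h'$ do not depend on $\xi$ and satisfy $\|h\|\|h'\|\le C\|f\|$. Bounding the second factor by (10) and condition 2 gives condition 3.

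Finally, $\Phi(\pi_{k+1})=\pi_k$ and $\alpha(x,y)\pi_k(dx)=w(y)\alpha(y,x)\pi_{k+1}(dx)$. Substituting these in $D_\eta$ gives (8). ∎

### 4.2 Proof of Theorem 2.2

Let $f_0=1_B-p_0$ and $q=p_0(1-p_0)$. Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm of $L^2(\pi_k)$. For a $\pi_k$-reversible kernel $Q$, write $\mathcal E_Q(\varphi)=\langle\varphi,(I-Q)\varphi\rangle_k$. Put
$$v_k=\langle f_k,\varphi_k\rangle_k=(1-s)\mathcal E_{T_k}(\varphi_k)+s\,\mathcal E_{K_k}(\varphi_k).$$

**Lemma 4.2.** *For every $k$ we have $\pi_kf_k=0$ and $\langle f_k,1_B\rangle_k=q$. For $k<H$ we have $\|f_{k+1}\|_{k+1}^2\le2sv_k$.*

*Proof.* Let $h$ be $1$ or $1_B$. By A1, $(I-T_k)h=0$. So (8) and reversibility give
$$\langle f_{k+1},h\rangle_{k+1}=\langle s(I-K_k)\varphi_k,h\rangle_k=\langle(I-P_k)\varphi_k,h\rangle_k=\langle f_k,h\rangle_k .$$
The first two claims follow by induction.

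Next, $w_k(y)\int\alpha_k(y,x)\pi_{k+1}(dx)\le\int w_k\,d\pi_{k+1}=1$. By the Cauchy–Schwarz inequality,
$$w_k(y)\big((I-K_k)\varphi_k(y)\big)^2\le\int\alpha_k(y,x)(\varphi_k(y)-\varphi_k(x))^2\pi_{k+1}(dx).$$
Integrating against $s^2\pi_k(dy)$ gives $\|f_{k+1}\|^2_{k+1}\le2s^2\mathcal E_{K_k}(\varphi_k)\le2sv_k$. ∎

We have $\operatorname{var}(P_k,f_k)=\langle f_k,(I+P_k)(I-P_k)^{-1}f_k\rangle_k$, and the spectrum of $P_k$ lies in $[-1/2,1]$. Hence
$$v_k/2\le\operatorname{var}(P_k,f_k)\le2v_k.\tag{11}$$

*Lower bound.* Note that $\mathcal E_{P_k}(1_B)=g_k$. By Lemma 4.2 and the Cauchy–Schwarz inequality,
$$q^2=\langle(I-P_k)\varphi_k,1_B\rangle_k^2\le v_kg_k .$$
With (7) and (11), this gives $\sigma^2\ge\Sigma/2$.

*Upper bound.* Let $m_A$ and $m_B$ be the means of $\varphi_k$ under $\pi_k$ conditioned on $A$ and on $B$, and let $\bar\varphi=m_A1_A+m_B1_B$. The local gap gives $\|\varphi_k-\bar\varphi\|_k^2\le2v_k/\gamma$. Since $\mathcal E_{K_k}^{1/2}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|_k$,
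$$|m_B-m_A|\sqrt{g_k}=\sqrt{s\,\mathcal E_{K_k}(\bar\varphi)}\le\sqrt{v_k}+\sqrt{2s}\,\|\varphi_k-\bar\varphi\|_k\le\tfrac54\sqrt{v_k}.$$
By Lemma 4.2, $v_k=\langle f_k,\varphi_k-\bar\varphi\rangle_k+q(m_B-m_A)$. Therefore
$$\sqrt{v_k}\le\sqrt{2/\gamma}\,\|f_k\|_k+\tfrac54\,q/\sqrt{g_k}.$$
For $k\ge1$, Lemma 4.2 bounds the first term on the right by $\frac14\sqrt{v_{k-1}}$. For $k=0$ that term is at most $\frac14q/\sqrt{g_0}$, because $\|f_0\|_0^2=q$ and $g_0\le2sq$.

Set $y_k^2=\binom{2k}kv_k$ and $z_k^2=\binom{2k}kq^2/g_k$, with $y_k,z_k\ge0$ and $y_{-1}=0$. Since $\binom{2k}k\le4\binom{2k-2}{k-1}$, we get
$$y_k\le\tfrac12y_{k-1}+\tfrac32z_k .$$
Taking Euclidean norms gives $\sum y_k^2\le9\sum z_k^2=9\Sigma$. By (7) and (11), $\sigma^2\le18\Sigma$.

*Burn-in.* Consider a second run with staggered starts and discarded states, and number the states of each chain from its first stored one. Step $n$ of chain $k$ then proposes uniformly from the first $n+O(1)$ stored states of chain $k+1$. We couple the two runs from the top down. By A2, the two exploring chains can be made to disagree at a number of steps with finite expectation.

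Suppose the two copies of chain $k+1$ disagree at $O((\log n)^j)$ of their first $n$ steps in expectation. Given their paths, drive the two copies of chain $k$ with the same random numbers, and with the same proposal index except with probability $O(1/n)$. The proposals at step $n$ then differ with probability $O((\log n)^j/n)$.

When the proposals agree, equal states stay equal, and unequal states merge with probability at least $\epsilon_k=s\inf w_k/\sup w_k$. So the probability $r_n$ of disagreement at step $n$ satisfies
$$r_n\le(1-\epsilon_k)r_{n-1}+O((\log n)^j/n).$$
It follows that $\sum_{l\le n}r_l=O((\log n)^{j+1})$. By induction, the two copies of chain $0$ disagree at $O((\log n)^H)=o(\sqrt n)$ steps in expectation. The two limit laws therefore coincide. ∎

## 5 Optimal Ladders

It remains to express the flows through the temperatures and to minimize $R_\kappa$. For $k<H$ let
$$\delta_k=\beta_k-\beta_{k+1},\qquad\bar\beta_k=\tfrac12(\beta_k+\beta_{k+1}),\qquad J_k=\psi(\beta_k)+\psi(\beta_{k+1})-2\psi(\bar\beta_k).$$
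The next lemma adapts the usual computation of swap acceptance rates (see Predescu et al., 2004) to the flow between two modes.

**Lemma 5.1.** *The stationary acceptance rate of $K_k$ is at most $e^{-J_k}$. With $C$ depending only on $b$,*
$$J_k\le\log(s/g_k)\le J_k+C\Big(1+\delta_k\sqrt{\psi''(\bar\beta_k)}\Big).$$

*Proof.* Write $\mu=\mu_{\bar\beta_k}$. Direct substitution gives
$$\alpha_k(x,y)\,\pi_k(dx)\pi_{k+1}(dy)=e^{-J_k}e^{-\delta_k|U(x)-U(y)|/2}\mu(dx)\mu(dy).$$
Integrating over $\Omega\times\Omega$ and over $A\times B$ proves the first two inequalities.

Let $X\sim\mu(\cdot\mid A)$ and $Y\sim\mu(\cdot\mid B)$ be independent. By Jensen's inequality,
$$g_k/s\ge e^{-J_k}\mu(A)\mu(B)\exp\{-\tfrac12\delta_k\mathbb E|U(X)-U(Y)|\}.$$
To finish, use $\mu(A)\mu(B)\,\mathbb E(U(X)-U(Y))^2\le\operatorname{Var}_\mu U=\psi''(\bar\beta_k)$ and $\mu(A)\mu(B)\ge e^{-2b}/4$. ∎

*Proof of Theorem 2.3.* We have $H\le R_\kappa/\kappa$ and $4^k/(2k+1)\le\binom{2k}k\le4^k$. So, uniformly over ladders as $R_\kappa\to\infty$, Theorem 2.1 gives $\log N\sim R_1$ under the hypothesis of (a), and A3 gives $\log\Sigma\sim R_{\log4}$. In view of Theorem 2.2, parts (a)–(c) reduce to minimizing $R_\kappa$.

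Taylor's formula gives
$$J_k=\int_{\beta_{k+1}}^{\beta_k}\big(\delta_k/2-|\beta-\bar\beta_k|\big)\psi''(\beta)\,d\beta,$$
and the weight in this integral has total mass $\delta_k^2/4$. By (1), for large $d$ the quantities $J_k$, $\ell_k^2$ and $d\delta_k^2$ are comparable, uniformly over ladders. If they are $O(d^{1/3})$, then $\delta_k=O(d^{-1/3})$, and uniform continuity of $\chi$ gives $J_k=(1+o(1))\ell_k^2/4$. For such ladders, Lemma 5.1 and $\log(1/s)\le\log(1/g_H)=o(d^{1/3})$ yield
$$R_\kappa=Q+o(d^{1/3}),\qquad Q=\max_{0\le k\le H}\{\kappa k+\ell_k^2/4\},\qquad \ell_H=0.\tag{12}$$
Since $J_k\le R_\kappa$, this covers every sequence of ladders with $R_\kappa=O(d^{1/3})$, and these are the only competitors for the minimum. The inequality $R_\kappa\ge Q-o(d^{1/3})$ uses only $g_k\le e^{-J_k}$ and $g_H\le1$. It needs no lower bound on $s$ or $g_H$.

Every ladder satisfies
$$\Lambda=\sum_{k<H}\ell_k\le\sum_{0\le k\le Q/\kappa}2\sqrt{Q-\kappa k}\le2\sqrt Q+\frac4{3\kappa}Q^{3/2}.$$
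Hence $Q\ge(1-o(1))Q_*$, where $Q_*=(3\kappa\Lambda/4)^{2/3}$.

The ladder (2) has $H=\lceil Q_*/\kappa\rceil$ and $\ell_k\le\frac{3\Lambda}{2H}\sqrt{1-k/H}$. Thus $\ell_k^2/4\le Q_*(1-k/H)\le\kappa(H-k)$, and $Q=\kappa H\le Q_*+\kappa$. This proves (a), (b) and the optimality of (2).

A ladder with equal lengths has $\ell_k=\Lambda/H$. When $\beta^2\chi$ is constant, a geometric ladder has $\ell_k=(1+o(1))\Lambda/H$ uniformly. In both cases
$$Q=\kappa H+(1+o(1))\frac{\Lambda^2}{4H^2}+O(1).$$
The minimum occurs at $H^3\sim\Lambda^2/(2\kappa)$ and is asymptotic to $(27\kappa^2\Lambda^2/16)^{1/3}=3^{1/3}Q_*$. This proves (c).

In (d), Lemma 5.1 shows that the $J_k$ are bounded. So $\delta_k=O(d^{-1/2})$, and $H$ is at least of order $\sqrt d$. Theorem 2.1 gives $\log N\ge H/2-C\sqrt H$, and Theorem 2.2 gives $\log\sigma^2\ge H\log4-\log(2H+1)-C$. ∎

*Proof of Theorem 2.4.* We apply Laplace's method on each mode. For $\beta\ge1$, the integral of $e^{-\beta U}$ over the mode is of order $\beta^{-d/2}$. The conditional mean of $U$ is $d/(2\beta)+O(\beta^{-3/2})$, and its second moment is $O(\beta^{-2})$.

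The derivative $\omega'$ is the difference of the two conditional means, so it is integrable on $[1,\infty)$. Hence A3 holds uniformly in $t$. Also $\psi(\beta)=-\frac d2\log\beta+O(1)$ and $\psi''(\beta)=O(\beta^{-2})$.

Put $x_k=\frac d2\log(\beta_k/\beta_{k+1})$, so that $\sum_{k<H}x_k=dL/2$. Since $\beta_k/2\le\bar\beta_k\le\beta_k$ and $\delta_k\le2\bar\beta_k$, Lemma 5.1 gives $\log(s/g_k)=x_k+O(1)$. Uniformly over ladders,
$$R_1=Q+o(\sqrt L),\qquad Q=\max_{0\le k\le H}(k+x_k),\qquad x_H=0 .$$
Now $dL/2\le\sum_{0\le k\le Q}(Q-k)\le Q+Q^2/2$, so $Q\ge\sqrt{dL}-1$. The stated ladder has $x_k\le dL(H-k)/H^2\le H-k$, and hence $Q=H$.

A geometric ladder has $Q=H+dL/(2H)+O(1)$, whose minimum is $\sqrt{2dL}+O(1)$. With fixed ratio $\tau$ it has $Q=L/\log\tau+O(1)$. Theorem 2.1 converts these values into the claimed mixing times. ∎

## 6 Applications

### 6.1 Two Normal Modes

Fix a top temperature $t_*>1$. Let $A$ and $B$ be balls of radius $\sqrt{2t_*d}$ that are farther apart than the range of the local proposal. On each ball let the target be proportional to a standard normal density with the same center, and give the two balls any fixed positive weights. Give the exploring chain perfect long-range moves, $K_H(x,\cdot)=\pi_H$, and take $s=1/3$ as Guan and Stephens recommend.

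The modes are similar and A3 holds. The truncation has an exponentially small effect, so $\psi''(\beta)=d/(2\beta^2)+O(1)$ and $\Lambda\sim\sqrt{d/2}\,\log t_*$. Theorem 2.3 gives the following comparison, whose first row comes directly from Theorem 2.1 and Lemma 5.1.

| Ladder | $\log N$ |
|---|---|
| Two chains | $\sim\frac d2\log\frac{(1+t_*)^2}{4t_*}$ |
| Acceptance rates at least $0.2$ | $\ge c\sqrt d$ |
| Best geometric ladder | $\sim\left(\frac{27}{32}d\log^2t_*\right)^{1/3}$ |
| Best ladder, $t_k=t_*^{\,1-(1-k/H)^{3/2}}$ | $\sim\left(\frac9{32}d\log^2t_*\right)^{1/3}$ |

### 6.2 A Cube with a Wall

The exploring chain need not know where the modes are. Let $\Omega=\{x\in[-2,2]^d:|x_1|\ge1\}$ and $U(x)=|x|^2$, so that the target has two similar log-concave pieces. Use local proposals of range less than $2$, take $\beta_*=0$, and let the exploring chain propose uniformly from the cube.

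Then $g_H=s/8$. For $s$ no smaller than an inverse polynomial in $d$, condition (1) holds, with $\chi(\beta)$ the variance of $x^2$ under the density proportional to $e^{-\beta x^2}$ on $[-2,2]$. The best mixing time is again $e^{\Theta(d^{1/3})}$, although the target is a product measure.

## 7 Discussion

Each level of STEEP multiplies the mixing cost of every hotter level by about $e$, and its variance cost by about $4$. Balancing this against the acceptance rates produces the exponent $1/3$ and the $3/2$-power ladder. The argument uses only the flows and the mode weights, so it does not require log-concavity.

The two main estimates have different scopes. Theorem 2.1 is a finite-time statement, but it assumes local equilibration and no burn-in. We have not proved a sharp finite-time bound for Algorithm 2.1 with slow local moves, nor decided whether the term $sH$ is needed for dissimilar modes. Theorem 2.2 covers the original algorithm and any fixed burn-in, but it describes the limit $n\to\infty$. It does not exclude reaching a prescribed accuracy sooner by means of a long staggered burn-in.

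Both lower bounds come from giving old and new samples equal weight, and they do not apply to schemes that keep discarding or down-weighting the past. It would also be interesting to relax A3. If cooling strongly favors one mode, that preference should compete with the delay studied here, and the cost of a level should no longer be a universal constant.
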